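# The Iteration Complexity of Global PSRO in Low-Rank Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Global PSRO grows a strategy population by adding the best response that most reduces Population Exploitability (PE), followed by a best response to the least exploitable mixture. It inherits finite termination from its base solver. We ask whether it also inherits a rate, and show that it does not. Under a fixed tie-breaking order, exact PE minimization can need arbitrarily many iterations to reach constant accuracy in games of rank at most eight. Under *every* tie-breaking rule, it needs $\exp(\Omega(r^{1/3}))$ iterations on a rank-$r$ game that its base solver solves in three. The lower bound persists when PE is optimized over $r/2$ future expansions. On the positive side, sampling the second response from the dual of the PE problem gives expected PE $O(\sqrt r/\log T)$ after $T$ rounds, whatever the number of strategies. Both bounds are governed by one quantity: the length of the longest sequence of mixed strategies in which each beats all its predecessors by a fixed margin.

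## 1. Introduction

Policy-Space Response Oracles (PSRO) solve a large game by repeatedly adding a best response (BR) to a mixture of known strategies (McMahan et al., 2003; Lanctot et al., 2017). A meta-strategy solver (MSS) chooses the mixture, usually as the Nash equilibrium (NE) of the restricted game.

Zhang et al. (2026) propose to generate several responses and keep the one that leaves the population with the lowest PE. Their method, Global PSRO, always includes the response proposed by a base MSS. They prove that it preserves finite termination, and they construct games on which it can be much faster than a given restricted-game solver. They obtain no rate for general games.

Every step of Global PSRO lowers PE at least as much as the step its base solver proposes. **Does it therefore keep the speed of that solver, and if not, what determines its speed?**

Counting pure strategies cannot settle this, since the bigger-number game forces every MSS to take linearly many iterations (Zhang and Sandholm, 2024; Li and Huang, 2026). We use the rank of the payoff matrix, which can be small even when the strategy space is huge.

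The results are as follows.

- **PE selection alone has no rate.** Its iteration count cannot be bounded in terms of rank and accuracy, although that of standard PSRO can.
- **Tie-breaking and lookahead do not make it polynomial.** There are $N$-strategy games of rank $O(\log^3N)$ on which standard PSRO needs three iterations and Global PSRO needs $N/3$. The construction extends to lookahead linear in the rank.
- **A change to the evaluation step makes it subexponential.** At constant accuracy, $\exp(O(\sqrt r))$ iterations suffice. The best possible exponent is characterized by an extremal problem on low-rank matrices.

## 2. Preliminaries

### 2.1. Games

A game $G$ is a finite symmetric zero-sum game with strategy set $\Pi$ and skew-symmetric payoff matrix $U\in[-1,1]^{\Pi\times\Pi}$, extended bilinearly to mixtures. Its *rank* is the rank of $U$. A BR to $\sigma$ is a pure strategy maximizing $U(\cdot,\sigma)$.

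Both players share one population $P\subseteq\Pi$, initially a singleton. An *iteration* adds one strategy, possibly a duplicate. *Standard PSRO* adds a BR to a restricted-game NE. All oracles are exact.

### 2.2. Population Exploitability and Certificates

By the minimax theorem,
$$
\mathrm{PE}(P)=\min_{\sigma\in\Delta(P)}\max_{\pi\in\Pi}U(\pi,\sigma)=\max_{y\in\Delta(\Pi)}\min_{\pi\in P}U(y,\pi).\tag{1}
$$
We call an optimal $\sigma$ a *least exploitable mixture* and an optimal $y$ a *certificate*. By complementary slackness, each strategy in the support of a certificate is a BR to every least exploitable mixture. PE never increases as $P$ grows.

### 2.3. Chains

**Definition 2.1.** For $\gamma\in(0,1]$, a *$\gamma$-chain* of length $L$ is a sequence of mixed strategies $y_1,\dots,y_L$ with $U(y_i,y_j)\ge\gamma$ for all $i>j$. Let $h(G,\gamma)$ be the greatest length of a $\gamma$-chain in $G$, and let $H(r,\gamma)$ be its maximum over games of rank at most $r$.

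**Lemma 2.2.**

1. $H(r,\gamma)\le\exp\!\big(1+\pi\sqrt r/(2\gamma)\big)$.
2. For every $L\ge2$, some game of rank $O(\log^3L)$ has a $0.9$-chain of length $L$. Hence $H(r,0.9)\ge\exp(\Omega(r^{1/3}))$.

These are the known estimates for the approximate rank of the greater-than matrix (see Alon et al., 2013), restated for games. Appendix A.1 includes their short proofs.

## 3. Revisiting Global PSRO

A round of Global PSRO has a *selection step* and an *evaluation step*. We consider two selection rules.

**Sampled rule.** Form a pool consisting of the restricted-game NE and $K-1$ independent Dirichlet$(\mathbf 1)$ mixtures on $P$. Compute a BR to each, and add the one that minimizes the resulting PE. Duplicates in $P$ may be kept or merged.

**Ideal rule with lookahead $\ell$.** A *plan* is a sequence $\pi_1,\dots,\pi_\ell$ in which $\pi_k$ is a BR to some mixture on $P\cup\{\pi_1,\dots,\pi_{k-1}\}$. Choose a plan minimizing $\mathrm{PE}(P\cup\{\pi_1,\dots,\pi_\ell\})$ and add any nonempty initial segment of it.

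The sampled rule is the one analyzed in Theorem 4.3 of Zhang et al. (2026). The ideal rule with $\ell=1$ is the objective that it approximates, their Eq. (6).

The evaluation step then adds a BR to a least exploitable mixture of the enlarged population. A *tie-breaking rule* resolves all remaining choices. It may be randomized and may depend on the whole game.

### 3.1. Fixed Tie-Breaking

Standard PSRO reaches $\mathrm{PE}\le\varepsilon$ within $(1+2/\varepsilon)^r$ iterations. Indeed, until then, each added BR earns more than $\varepsilon$ against the current restricted NE and at most $0$ against every later one. The payoff vectors $U(\cdot,\sigma)$ of these equilibria are therefore $\varepsilon$-separated in the sup-norm unit ball of an $r$-dimensional space, and the usual volume bound applies.

Global PSRO loses this guarantee.

**Theorem 3.1.** For every $L\ge2$ there are a game of rank at most $8$, an initial strategy, and a fixed priority order for breaking BR ties, such that Global PSRO with the ideal rule and $\ell=1$ has $\mathrm{PE}\ge1/6$ throughout its first $L$ iterations.

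The proof is in Appendix A.2. Selection keeps preferring slightly improved copies of a known strategy to a new strategy whose immediate effect on PE is smaller still.

### 3.2. Arbitrary Tie-Breaking and Lookahead

Theorem 3.1 uses ties in the evaluation step. The next theorem turns any chain into an obstacle that no tie-breaking rule can avoid.

**Theorem 3.2.** Suppose a game of rank $r_0$ has a $\gamma$-chain of length $L\ge4$. For every $\ell\ge1$ there is a game with $2+L+(\ell+1)(L-1)$ strategies and rank at most
$$3r_0+\ell+O(\gamma^{-4}\log L),$$
together with an initial strategy, such that the following hold under every tie-breaking rule.

1. Standard PSRO reaches a pure NE in $\ell+2$ iterations.
2. Global PSRO with the ideal rule and lookahead $\ell$ has $\mathrm{PE}>\gamma^2/11$ throughout its first $L-\ell$ iterations.
3. If $\ell=1$, the same bound holds for the sampled rule with any $K\ge2$, with probability at least $1-0.003^{K-1}$.

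The proof is in Appendix A.3. Combining it with Lemma 2.2 gives explicit separations.

**Corollary 3.3.** For every $N=3L\ge12$, there is an $N$-strategy game of rank $O(\log^3N)$ that standard PSRO solves in three iterations, while Global PSRO needs at least $N/3$ iterations to reach $\mathrm{PE}\le1/14$. This holds surely for the ideal rule with $\ell=1$, and with probability at least $0.99$ for the sampled rule with $K\ge2$.

Moreover, for large $r$ and every $\ell\le r/2$, the ideal rule with lookahead $\ell$ needs $\exp(\Omega(r^{1/3}))$ iterations to reach this accuracy on some game of rank at most $r$.

Zhang et al. (2026, Theorem 3.3) show that full-game information can shorten a run from linear length to three iterations. Corollary 3.3 shows that using this information to minimize PE can also do the reverse.

## 4. Methods

### 4.1. Certificate Sampling

The response added in the evaluation step is often not unique, and Eq. (1) supplies a natural distribution over the tied responses.

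**Certificate sampling.** After selection, compute a certificate $y$ of the current population and add a strategy $\beta\sim y$.

By complementary slackness, this is a valid way to break ties in the evaluation step. It adds no extra strategies.

### 4.2. Convergence Analysis

**Theorem 4.1.** Run Global PSRO with certificate sampling and any selection rule on a game $G$ of rank $r$. Let $P^{(T)}$ be the population after $T$ rounds.

1. For every $T\ge3$,
$$\mathbb E\,\mathrm{PE}(P^{(T)})\le\frac{\pi\sqrt r}{2(\ln T-1)}.$$
2. Let $\varepsilon,\delta\in(0,1)$ and $h=h(G,\varepsilon/2)$. With probability at least $1-\delta$, $\mathrm{PE}(P^{(T)})\le\varepsilon$ for
$$T=(h+1)\left\lceil\frac8{\varepsilon^2}\ln\frac{(h+1)^2}{\delta}\right\rceil.$$

The proof is in Appendix A.4. It does not use the selection step, so it also covers the procedure that performs only evaluation steps, which is the update of Anytime PSRO (McAleer et al., 2022).

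**Iteration complexity.** Fix either the ideal rule with $\ell=1$ or the sampled rule with $K\ge2$. Let $I(r,\varepsilon)$ be the least number of iterations within which some tie-breaking rule reaches $\mathrm{PE}\le\varepsilon$ with probability at least $1/2$, from every initial strategy of every game of rank at most $r$.

**Corollary 4.2.** For fixed $\gamma\in(0,0.9]$, fixed $\varepsilon\in(0,1)$, and all large $r$,
$$
I(r,\gamma^2/11)\ge H(\lfloor r/4\rfloor,\gamma),\qquad I(r,\varepsilon)=O\!\big(\varepsilon^{-2}H(r,\varepsilon/2)\log H(r,\varepsilon/2)\big).
$$
In particular, for every fixed $\varepsilon\le1/14$,
$$\exp(\Omega(r^{1/3}))\le I(r,\varepsilon)\le\exp(O(\sqrt r)).$$

Both corollaries are proved in Appendix A.5. Thus $I$ and $H$ agree up to a logarithmic factor, a constant factor in the rank, and a change in the constant accuracy. In this sense certificate sampling is a worst-case optimal tie-breaking rule.

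**Inexact certificates.** If $y$ earns at least $\mathrm{PE}(P)-\alpha$ against every member of $P$, the proof of Theorem 4.1(1) gives the same bound plus $\alpha$.

Such a $y$ is available when PE is estimated by playing a regret minimizer $\rho_1,\dots,\rho_n\in\Delta(P)$ against exact BRs $\beta_1,\dots,\beta_n$. Each $U(\beta_k,\rho_k)$ is at least $\mathrm{PE}(P)$. So if the average regret is $\alpha$, the uniform mixture of the $\beta_k$ qualifies. It therefore suffices to add a uniformly random BR iterate in place of the last one.

## 5. Related Work

**Lower bounds for PSRO.** Zhang and Sandholm (2024) prove exponential lower bounds for double oracle in compactly represented games. Li and Huang (2026, Proposition 3.9) extend the bigger-number bound to every MSS, while Dziwoki and Horčík (2025) escape it by perturbing the oracle. That game has rank linear in its size and slows all solvers alike. Our games have polylogarithmic rank and are easy for the base solver. We borrow from the bigger-number game the bonus for beating one's immediate predecessor. The use of geometric scales against a greedy rule is in the tradition of Klee and Minty (1972) and Jeroslow (1973).

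**Upper bounds.** McAleer et al. (2022) introduced the update used in the evaluation step. Online and Virtual Double Oracle have rates in terms of the final population size (Dinh et al., 2022; Wang et al., 2026), which is the quantity we bound. The closest precedent for Theorem 4.1(2) is Assos et al. (2023), who bound a different oracle algorithm by extracting a threshold pattern from a long run. We apply that idea to PE certificates, with one sampled strategy per round, and prove a converse in Theorem 3.2.

**Approximate rank.** Testing a triangular pattern against the Hilbert matrix goes back to Kwapień and Pełczyński (1970). Reducing rank by random projection is also standard (Johnson and Lindenstrauss, 1984; Alon et al., 2013).

## 6. Conclusions and Discussions

Minimizing PE after each expansion preserves the termination of the base solver, but it can destroy that solver's speed, even with long lookahead. A rate that does not depend on the number of strategies comes from the evaluation step, provided its response is sampled from a certificate.

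The characterization by $H$ leaves the numerical exponent between $1/3$ and $1/2$. Closing this gap requires deciding whether a chain of length $L$ needs rank closer to $\log^2L$ or $\log^3L$, which we have not done. The lower bounds concern normal-form games with exact oracles, and they use payoff differences exponentially small in $L$. They do not conflict with the benchmark gains reported for Global PSRO.

## Appendix A. Theoretical Analysis

### A.1. Proof of Lemma 2.2

**Part One.** Hilbert's inequality states that the $n\times n$ matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has operator norm at most $\pi$ (see Montgomery and Vaughan, 1974).

Let $S\in[-1,1]^{n\times n}$ be skew-symmetric of rank at most $r$. Its nuclear norm is at most $\sqrt r\,\|S\|_F\le n\sqrt r$. Duality of the nuclear and operator norms gives
$$2\sum_{i>j}\frac{S_{ij}}{i-j}\le\pi n\sqrt r.\tag{2}$$
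We also have
$$\sum_{i>j}\frac1{i-j}=\sum_{d=1}^n\frac{n-d}{d}\ge n(\ln n-1).\tag{3}$$
For a $\gamma$-chain of length $n$, take $S_{ij}=U(y_i,y_j)$. Then $2\gamma(\ln n-1)\le\pi\sqrt r$, as claimed.

**Part Two.** We use the Johnson–Lindenstrauss lemma in its inner-product form. If $a_1,\dots,a_L,b_1,\dots,b_L$ have squared norms at most $k$ and $\delta\in(0,1)$, then some matrix of rank $O(\delta^{-2}\log L)$ is entrywise within $\delta k$ of $(\langle a_i,b_j\rangle)$.

Place $1,\dots,L$ from left to right on the leaves of a binary tree of depth $k=\lceil\log_2L\rceil$. Let $a_i$ indicate the nodes where the path to $i$ turns right. Let $b_j$ indicate the nodes where the path to $j$ turns left. Then $\langle a_i,b_j\rangle=\mathbf 1[i>j]$, and all squared norms are at most $k$.

Taking $\delta=1/(40k)$ gives a matrix $W$ of rank $O(k^3)$ within $1/40$ of $\mathbf 1[i>j]$. The skew-symmetric matrix $(W-W^\top)/1.05$ has all entries below the diagonal in $[0.9,1]$. Its pure strategies form the required chain. ∎

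### A.2. Proof of Theorem 3.1

We construct payoffs in $[-2,2]$ and halve them at the end.

**Step 1: The game.** Put $x_i=2^{-i}$ and let $\omega>0$ be sufficiently small. Take strategies $o,s,v_1,\dots,v_L$, with initial strategy $o$, and set
$$
U(v_i,o)=1+\omega x_i,\quad U(o,s)=1,\quad U(s,v_i)=1+x_i,\quad U(v_i,v_j)=x_ix_j(x_j-x_i).
$$
For each $q\in\{s,v_1,\dots,v_L\}$, add a copy $q'$ with
$$U(q',s)=1,\qquad U(q',p)=U(q,p)-\omega\quad\text{for }p\in\{o,v_1,\dots,v_L\}.$$
Copies draw against each other. Skew-symmetry determines the remaining entries.

The payoff is bilinear in nine features: the indicators of the five types $o,s,s',v,v'$, and the values $x_i,x_i^2$ on each of the types $v$ and $v'$. A skew-symmetric matrix has even rank, so the rank is at most $8$.

Write $P_t=\{o,v_1,\dots,v_t\}$ and $\lambda_t=\mathrm{PE}(P_t)$. The mixture $\frac23v_L+\frac13s$ earns at least $1/3$ against every member of $P_L$. The mixture $\frac12(o+v_1)$ has exploitability below $1$. Hence $1/3\le\lambda_t<1$ for $t\ge1$.

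**Step 2: Available responses.** The unique BR to $o$ is $v_1$. Now let $1\le t<L$.

Against every member of $P_t$, a copy does strictly worse than its original. Likewise $v_i$ with $i\ge t+2$ does strictly worse than $v_{t+1}$, because $x\mapsto xx_j(x_j-x)$ increases on $[0,x_j/2]$. Thus every BR to a mixture on $P_t$ lies in $P_{t+1}\cup\{s\}$.

For small $\omega$, the unique BR to $\frac12(o+v_t)$ is $v_{t+1}$. It is best among the $v_i$ and earns more than $1/2$, whereas $s$ earns at most $1/4$ and $o$ loses.

**Step 3: Adding $v_{t+1}$ lowers PE by more than $\omega$.** First set $\omega=0$. Let $\sigma$ be least exploitable on $P_t$, with total weight $b$ on the $v_j$. We have $b>0$ because $o$ has exploitability $1$. Put $\sigma'=(1-b)o+bv_{t+1}$.

Then $U(s,\sigma')<U(s,\sigma)\le\lambda_t$ and $U(o,\sigma')<0$. For every $i$,
$$U(v_i,\sigma')\le1-b+\frac{bx_{t+1}^3}4<1-b+\frac{bx_t^3}4\le U(v_{t+1},\sigma)\le\lambda_t.$$
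Copies earn the same as their originals, so $\lambda_{t+1}<\lambda_t$. PE is continuous in the payoffs. Therefore, for small $\omega>0$, we have $\lambda_{t+1}<\lambda_t-\omega$ for all $1\le t<L$.

**Step 4: Adding $s$ lowers PE by at most $\omega$.** A certificate of $P_t$ is supported on BRs that earn $\lambda_t>0$ against a least exploitable mixture, hence on $s$ and the $v_i$. Replace each of these by its copy. The resulting mixture earns at least $\lambda_t-\omega$ on $P_t$ and earns $1$ against $s$. So $\mathrm{PE}(P_t\cup\{s\})\ge\lambda_t-\omega$.

**Step 5: The run.** By Steps 2–4, selection from $P_t$ adds $v_{t+1}$.

A certificate of $P_t$ cannot be supported on $s$ alone, since $s$ loses to $o$. Hence some $v_i$ is a BR to every least exploitable mixture, and necessarily $i\le t+1$. If $s$ has the lowest priority, the evaluation step adds such a $v_i$.

After $n\le L$ iterations the population is therefore $P_t$ for some $t\le n$. Its PE is at least $1/3$, or $1/6$ after halving the payoffs. ∎

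### A.3. Proof of Theorem 3.2

**Roadmap.** The game contains a slow path $v_1,v_2,\dots$ built from the chain. Auxiliary strategies, called *gates*, prevent any BR from jumping ahead on this path. The gates also form a short route to equilibrium, which standard PSRO takes. However, a plan that spends a step on a gate has higher PE than the plan that stays on the slow path.

**Step 1: The game.** Put $M=1/\gamma$ and $B=M^2$. The given chain yields a skew-symmetric $L\times L$ matrix $A$ of rank at most $r_0$ with
$$1\le A_{ij}\le M\qquad(i>j),$$
namely the matrix of payoffs between its members, divided by $\gamma$.

Apply the Johnson–Lindenstrauss lemma to $\mathbf 1[i=j+1]=\langle e_i,e_{j+1}\rangle$ with error $1/(60B)$. This gives a matrix $W$ of rank $O(B^2\log L)$. The skew-symmetric matrix $V=A+3B(W-W^\top)$ satisfies
$$
3B\le V_{j+1,j}\le4.1B,\qquad 0.9\le V_{ij}\le M+0.1\quad(i\ge j+2).\tag{4}
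$$
Let $\tau_i=(100B)^{i-L-1}$ for $1\le i\le L$. Then $\tau_{i+1}=100B\tau_i$ and $\tau_L\le0.01$.

The strategies are:

- the initial strategy $o$;
- the path $v_1,\dots,v_L$;
- gates $g_i^c$ of *level* $c$, for $2\le i\le L$ and $1\le c\le\ell+1$;
- a final strategy $z$.

Their payoffs are given by the following table and skew-symmetry.

| Pair | Payoff to the first strategy |
|---|---|
| $v_i,\ o$ | $\frac12-\tau_i$ |
| $v_i,\ v_j$ | $V_{ij}$ |
| $g_i^c,\ o$ | $\frac12-2\tau_i$ |
| $g_i^c,\ v_j$ | $2MA_{ij}-0.1+0.1/c$ |
| $g_i^c,\ g_j^{c'}$ | $3B+1/c$ if $c>c'$, and $0$ if $c=c'$ |
| $z$, a gate of level $\ell$ | $5B$ |
| $z$, any other strategy except $z$ | $0.1$ |

There is one exception: we raise $U(g_L^1,v_1)$ to $V_{21}+\tau_2$, and change the opposite entry accordingly. All payoffs lie in $[-5B,5B]$. We divide by $5B$ only at the end.

To bound the rank, set aside $o$, $z$ and the exception, and assign level $0$ to the $v_i$. What remains is a sum of three matrices:

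- the block $V$, of rank at most $r_0+O(B^2\log L)$;
- two blocks built from $A$, of total rank at most $2r_0$;
- a function of the two levels, of rank at most $\ell+2$.

Restoring $o$, $z$ and the exception adds at most $6$. This proves the rank bound.

**Step 2: Responses along the path.** Write $P_t=\{o,v_1,\dots,v_t\}$. For $t\ge1$, the strategy $v_t$ strictly beats the other members of $P_t$, so it is the unique restricted NE. The table and (4) give three facts:

- the unique BR to $o$ is $v_1$;
- the unique BR to $v_1$ is $g_L^1$;
- the unique BR to $v_t$ is $v_{t+1}$ for $2\le t<L$.

In addition, $v_2$ is the unique BR to $po+(1-p)v_1$ whenever
$$10^{-3}\le p\le1-10^{-3}.\tag{5}$$
To check this, note that $L\ge4$ gives $\tau_2\le10^{-4}\tau_L$. The advantage of $v_2$ over $g_L^1$ is $2p\tau_L-\tau_2>0$. Its advantage over $v_1$ is $(1-p)V_{21}-p(\tau_2-\tau_1)>0$. Every other strategy does worse than $v_2$ against both $o$ and $v_1$.

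So for each $0\le t<L$, the strategy $v_{t+1}$ is the unique BR to some mixture on $P_t$.

**Step 3: Standard PSRO.** It first adds $v_1$ and then $g_L^1$. A gate strictly beats $o$, $v_1$ and all gates of lower level, so the newest gate is always the unique restricted NE.

Against a gate of level $c<\ell$, gates of level $c+1$ earn $3B+1/(c+1)$. Other gates earn less, and every non-gate earns at most $2B+0.1$. The level therefore rises by one in each iteration.

Against a gate of level $\ell$, the unique BR is $z$. Since $z$ strictly beats every other strategy, it is a pure NE. This proves part 1.

**Step 4: PE along the path.**

**Lemma A.1.** For $1\le t<L$, the least exploitable mixture on $P_t$ is unique, and its BRs are exactly $v_t$ and $v_{t+1}$. Moreover,
$$0.48<\mathrm{PE}(P_t)<\tfrac12-2\tau_t.$$

*Proof.* Put
$$m=V_{t+1,t},\qquad\eta=\frac{\tau_{t+1}-\tau_t}{m},\qquad\rho=\frac{o+\eta v_t}{1+\eta},\qquad\lambda=\frac{1/2-\tau_t}{1+\eta}.$$
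By (4), $24\tau_t\le\eta\le\tau_{t+1}/(3B)$.

Let $F(q)=U(q,o)+\eta U(q,v_t)$. Then $F(v_t)=F(v_{t+1})=\frac12-\tau_t$. Every other strategy has a strictly smaller value:

- For $v_i$ and $g_i^c$ with $i<t$, we have $F\le\frac12-0.9\eta$.
- For $g_t^c$, we have $F\le\frac12-2\tau_t$.
- For $v_i$ with $i\ge t+2$ and $g_i^c$ with $i\ge t+1$, we have $F\le\frac12-2\tau_{t+1}+4.2B\eta\le\frac12-0.6\tau_{t+1}$. This includes the exceptional entry.
- Finally, $F(o)<0$ and $F(z)=0.1(1+\eta)<0.11$.

Thus $\rho$ has exploitability $\lambda$, and its BRs are $v_t$ and $v_{t+1}$.

Now let $y=(1-a)v_t+av_{t+1}$ with $a=\lambda/m\in(0,1)$. Then $U(y,v_t)=\lambda$. Since also $U(y,\rho)=\lambda$, it follows that $U(y,o)=\lambda$. For $j<t$, (4) gives $U(y,v_j)\ge0.9>\lambda$. By (1), $\mathrm{PE}(P_t)=\lambda$ and $y$ is a certificate.

Any least exploitable $\sigma$ satisfies $U(y,\sigma)\le\lambda$, so it is supported on $\{o,v_t\}$. Complementary slackness gives $\sigma(o)(\frac12-\tau_t)=U(v_t,\sigma)=\lambda$. Hence $\sigma=\rho$.

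Lastly, $\lambda\ge0.49/1.01>0.48$. The upper bound on $\lambda$ follows from
$$(\tfrac12-2\tau_t)(1+\eta)\ge\tfrac12-2\tau_t+0.48\cdot24\tau_t>\tfrac12-\tau_t.\qquad∎$$

**Step 5: Leaving the path.**

**Lemma A.2.** Let $Q$ consist of $P_f$ and any set of gates of level at most $c$, where $1\le f<L$ and $0\le c\le\ell$.

(a) $\mathrm{PE}(Q)\ge\frac12-2\tau_{f+1}$.

(b) If $c<\ell$, every BR to a mixture on $Q$ belongs to $P_{f+1}$ or is a gate of level at most $c+1$.

*Proof.* The gate $w=g_{f+1}^{c+1}$ earns $\frac12-2\tau_{f+1}$ against $o$, at least $2M-0.1$ against each $v_j\in Q$, and more than $3B$ against each gate in $Q$. By (1), this proves (a).

For $i\ge f+2$, the corresponding payoffs of $v_i$ are $\frac12-\tau_i$, at most $M+0.1$, and at most $2B+0.1$. Each is strictly smaller than the payoff of $w$, so $v_i$ is not a BR. If $c<\ell$, then $z$ earns only $0.1$ against every member of $Q$, so $z$ is not a BR either.

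Finally, take a gate $g_i^{c'}$ with $c'\ge c+2$. It earns the same as $g_i^{c+1}$ against $o$, and strictly less against every other member of $Q$. It could therefore be a BR only to $o$ itself, whose unique BR is $v_1$. This proves (b). ∎

**Step 6: The ideal rule.** Suppose a round begins at $P_t$ with $t+\ell<L$. By Step 2, the plan $(v_{t+1},\dots,v_{t+\ell})$ is available, however BR ties are broken. By Lemma A.1, its PE is strictly below $\frac12-2\tau_{t+\ell}$.

Consider any other plan. If $t=0$, its first step is necessarily $v_1$. By Lemma A.2(b), each step either raises the largest path index by one, raises the largest gate level by one, or raises neither. The lemma applies throughout, because fewer than $\ell$ gates have been added before any step.

The plan therefore ends with largest path index $f\le t+\ell-1$ and gate levels at most $\ell$. By Lemma A.2(a), its PE is at least
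$$\tfrac12-2\tau_{f+1}\ge\tfrac12-2\tau_{t+\ell}.$$
So $(v_{t+1},\dots,v_{t+\ell})$ is the unique optimal plan.

Selection thus produces some $P_s$ with $s<L$. By Lemma A.1, evaluation then adds $v_s$ or $v_{s+1}$. By induction, after $n\le L-\ell$ iterations the population is $P_t$ for some $t\le n$. Its PE exceeds $0.48$, by Lemma A.1 if $t\ge1$ and directly if $t=0$. After normalization it exceeds $0.48/(5B)>\gamma^2/11$. This proves part 2.

**Step 7: The sampled rule.** Let $\ell=1$. Every candidate is a plan, so by Step 6 the rule selects $v_{t+1}$ whenever it is a candidate. For $t\ne1$, it is the BR to the restricted NE and is always a candidate.

Along this run, only the second round can start at $P_1$. The population is then $(o,v_1)$, or $(o,v_1,v_1)$ if duplicates are kept. The Dirichlet weight of $o$ is uniform in the first case and Beta$(1,2)$ in the second. In either case it violates (5) with probability less than $0.003$. Hence $v_2$ is a candidate except with probability at most $0.003^{K-1}$. This proves part 3. ∎

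### A.4. Proof of Theorem 4.1

Let $y_t$ be the certificate in round $t$ and let $\beta_t\sim y_t$ be the sampled response. The population that $y_t$ certifies contains $\beta_1,\dots,\beta_{t-1}$ and is contained in $P^{(T)}$. Therefore
$$U(y_t,\beta_s)\ge\mathrm{PE}(P^{(T)})\qquad(s<t\le T).\tag{6}$$

**Part One.** The random matrix $S_{ts}=U(\beta_t,\beta_s)$ is skew-symmetric, has entries in $[-1,1]$, and has rank at most $r$. For $s<t$, condition on everything preceding the draw of $\beta_t$. By (6),
$$\mathbb E\,S_{ts}=\mathbb E\,U(y_t,\beta_s)\ge\mathbb E\,\mathrm{PE}(P^{(T)})\ge0.$$
Taking expectations in (2) and using (3) gives
$$2T(\ln T-1)\,\mathbb E\,\mathrm{PE}(P^{(T)})\le\pi T\sqrt r.$$

**Part Two.** Divide the rounds into $h+1$ consecutive blocks of length $n=T/(h+1)$. Let $b_k$ be the uniform mixture of the responses $\beta_t$ in block $k$.

Fix $j<k$. As $t$ runs through block $k$, the variables $U(\beta_t,b_j)-U(y_t,b_j)$ are martingale differences, each lying in a predictable interval of length $2$. By the Azuma–Hoeffding inequality, their average is below $-\varepsilon/2$ with probability at most
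$$e^{-n\varepsilon^2/8}\le\frac{\delta}{(h+1)^2}.$$
A union bound and (6) show that, with probability at least $1-\delta$,
$$U(b_k,b_j)\ge\mathrm{PE}(P^{(T)})-\varepsilon/2\qquad\text{for all }j<k.$$
On this event, $\mathrm{PE}(P^{(T)})>\varepsilon$ would make $b_1,\dots,b_{h+1}$ an $(\varepsilon/2)$-chain, contradicting the definition of $h$. ∎

### A.5. Proofs of Corollaries 3.3 and 4.2

**Corollary 3.3.** Apply Theorem 3.2 to the $0.9$-chains of Lemma 2.2, noting that $0.81/11>1/14$. The resulting game has rank $\ell+O(\log^3L)$, and it has $3L$ strategies when $\ell=1$. For $\ell\le r/2$, take $L=\lfloor\exp(cr^{1/3})\rfloor$ with a sufficiently small absolute constant $c>0$. The rank is then at most $r$, and $L-\ell=\exp(\Omega(r^{1/3}))$. ∎

**Corollary 4.2.** For the lower bound, apply Theorem 3.2 with $\ell=1$ and $L=H(\lfloor r/4\rfloor,\gamma)$. By Lemma 2.2, $L\ge4$ for large $r$ and $\log L=O(\sqrt r/\gamma)$. The constructed game thus has rank at most $3r/4+O(\gamma^{-5}\sqrt r)\le r$. With probability at least $0.99$, its PE exceeds $\gamma^2/11$ throughout the first $L-1$ iterations. Hence $I(r,\gamma^2/11)\ge L$.

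The upper bound is Theorem 4.1(2) with $\delta=1/2$, since a round consists of two iterations. Substituting the two estimates of Lemma 2.2 gives the explicit exponents. ∎
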